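# Gradient Descent at the Edge of Stability Is Near-Minimax Optimal: End-to-End Guarantees for Weight-Normalized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The minima-stability theory of Qiao et al. (2024) shows that a univariate ReLU network is a near-optimal regression estimator if training makes it flat and also drives its loss below the noise level. We prove that training has both effects for wide two-layer ReLU networks with weight normalization, in every input dimension $d$. The algorithm is full-batch gradient descent with a constant step size $\eta$ and a polynomially small random perturbation. It uses no penalty and no early stopping. For arbitrary labels, the sharpness stays below $(2+\varepsilon)/\eta$ over any prescribed polynomial horizon. The time-averaged network fits the data as well as every function of sharpness at most $(2-\varepsilon)/\eta$, up to $\widetilde O(1/(\eta^2T))$ after $T$ steps. When this constraint is active, the sharpness rises to $2/\eta$ and spends most of its time there. With $\eta\asymp1/\log^3n$ and $\widetilde O(n)$ steps, the average mean squared error over the whole domain is $\widetilde O(n^{-(d+3)/(2d+3)})$, the minimax rate for the ReLU variation space up to logarithms. For equispaced univariate data with noise level $\sigma$, we prove that the error is of exact order $\sigma^2\min\{1,(n^2\eta\sigma)^{-2/5}\}$.

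## 1 Introduction

Can a large step size alone turn gradient descent (GD) into an optimal statistical procedure? An overparameterized network can fit noisy labels exactly, so the minimizers of its training loss are poor estimators. With a constant step size $\eta$, however, GD is repelled from minima whose *sharpness*, the top eigenvalue of the Hessian, exceeds $2/\eta$. In experiments the sharpness climbs to this threshold and then hovers near it, at the *edge of stability* (Cohen et al., 2021).

Qiao et al. (2024) turned this observation into a statistical theory. They showed that a univariate two-layer ReLU network attains the rate $\widetilde O(n^{-4/5})$ in the interior of the data support, under two hypotheses. The network must be *stable*, with sharpness at most about $2/\eta$. It must also be *optimized*, with training loss no larger than that of the true regression function. They checked both hypotheses numerically, and they list the absence of an optimization guarantee as a limitation.

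Neither hypothesis follows from standard optimization theory. At the edge of stability the loss is not monotone, the iterates need not converge, and an overshoot of the threshold could make them diverge. Moreover, no interpolating solution is nearby, so there is no manifold of global minima around which to expand. In this paper we follow the entire trajectory from its random initialization and obtain guarantees that need neither hypothesis.

### 1.1 Summary of Contributions

We train all parameters of a wide, weight-normalized two-layer ReLU network with one constant step size.

1. **GD stabilizes itself.** Every iterate has sharpness at most $(2+\varepsilon)/\eta$ and variation norm $O(1/\eta)$ (Theorem 3.1). Consequently, no iterate overfits when $\eta$ is large (Corollary 3.2).
2. **GD finds the globally best stable fit.** The time-averaged network approximately solves least squares under a sharpness constraint, with the exact constant $2$ (Theorem 4.1). If the constraint is active, the sharpness concentrates at $2/\eta$ (Theorem 4.2).
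3. **GD is near-minimax optimal.** In every fixed dimension it attains the optimal rate up to logarithms, on the whole domain and in polynomial time (Theorem 4.3 and Corollary 4.4). No kernel method attains this rate. For $d=1$ we prove matching upper and lower bounds on the error as a function of $\eta$ (Theorem 4.5).

**Technical novelty.** The main tool is a Lyapunov function that remains useful during loss spikes. It is a relative entropy *minus* a multiple of the loss, plus a cubic correction. The entropy is measured from a strictly stable reference network, which we replace whenever the trajectory is quiet and its residual is small. The argument needs no spectral gap and allows any number of eigenvalues at the threshold. Three telescoping sums then show that the covariance of the oscillations acts as the Lagrange multiplier of the sharpness constraint.

**Disclaimers and limitations.** Our networks represent the same functions as those of Qiao et al., but the parametrization is different: each neuron has a trainable gain. At our widths the directions of the neurons barely move, and features are selected through large relative changes of the gains and output weights. We do not settle the problem for networks without gains. For those, some widely used initializations are known to fail (Holzmüller and Steinwart, 2022).

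We initialize the biases to be nonnegative. The width is polynomial in the sample size and the horizon, with an exponent linear in $d$. The stability bounds hold for every iterate, while the risk bounds hold on average over time. We do not know whether the small perturbation can be removed.

### 1.2 Related Work and Implications of Our Results

**Minima stability.** Mulayoff et al. (2021) related sharpness to weighted total variation, and Qiao et al. (2024) derived risk bounds from this relation. Liang et al. (2025, 2026) treat multivariate inputs, where rarely active neurons cause a curse of dimensionality for the class of stable networks. These results concern sets of parameters and assume that training ends up in them. Our initialization contains no rarely active neurons, and we prove that training creates none.

**Edge of stability.** Damian et al. (2023) proposed that GD implicitly minimizes the loss subject to a sharpness constraint. They derived this under assumptions along the trajectory, including progressive sharpening. Central flows (Cohen et al., 2025) extend the picture, and Berthier (2026) derives them perturbatively near a sharp valley. Litman (2026) telescopes the loss to show that a step-weighted curvature concentrates at $2/\eta$, provided that the loss stays bounded and the squared steps are not summable. For our model we prove boundedness, sharpening and global constrained optimality.

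**Diagonal linear networks.** Our proof reduces the network to a perturbed diagonal linear network over a highly correlated dictionary. For diagonal networks, Woodworth et al. (2020) and Even et al. (2023) use entropic potentials to identify the interpolator that training selects, and Nacson et al. (2022) study the effect of the step size. Pillaud-Vivien et al. (2022) show that injected label noise acts as a Lasso penalty. Our perturbation is far too small to act in that way.

We borrow three further ideas. They are the second-order logarithmic bound for multiplicative updates (Cesa-Bianchi et al., 2007), the averaged identity for the parameter norm (Yaida, 2019), and the coupling argument for escaping unstable points (Jin et al., 2017).

**Optimal rates in nonparametric regression.** The minimax rate over a ball of the ReLU variation space is $n^{-(d+3)/(2d+3)}$, while linear estimators cannot beat $n^{-3/(d+3)}$ (Donoho and Johnstone, 1998, for $d=1$; Parhi and Nowak, 2023). Parhi and Nowak (2023) and Yang and Zhou (2023) attain the former rate, up to logarithms, with global minimizers of constrained or penalized objectives. We attain it by running GD on the unregularized loss.

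## 2 Notations and Problem Setup

The inputs $x_1,\dots,x_n$ lie in the unit ball of $\mathbb R^d$, the labels form $y\in\mathbb R^n$, and $\tilde x=(x,1)$. For functions, or vectors in $\mathbb R^n$, we write
$$\langle f,g\rangle=\frac1n\sum_{i=1}^nf(x_i)g(x_i),\qquad \|f\|^2=\langle f,f\rangle,\qquad (g\otimes g)f=\langle g,f\rangle g .$$
The unnormalized $\ell_1$ and $\ell_2$ norms are $|\cdot|_1$ and $|\cdot|_2$. We fix $\varepsilon,\delta\in(0,1)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$, $\varepsilon$ and the constant $\kappa$ defined below.

**Two-layer neural network.** Let $\phi(s)=\max\{s,0\}$ and $\phi_u(x)=\phi(u\cdot\tilde x)$. We apply weight normalization (Salimans and Kingma, 2016) to the weights and bias of each neuron:
$$f_\theta(x)=\sum_{j=1}^ma_j\,\phi(\gamma_j\,u_j\cdot\tilde x),\qquad u_j=\frac{v_j}{|v_j|_2},\qquad\theta=(a_j,\gamma_j,v_j)_{j\le m}.$$
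The loss is $\mathcal L(f)=\frac12\|f-y\|^2$, and the sharpness is $S(\theta)=\lambda_{\max}(\nabla_\theta^2\mathcal L(f_\theta))$. We use the conventions $\phi'(0)=0$ and $\phi''=0$. They give the true derivatives whenever no input lies on a kink.

**Gradient descent.** Let $\mathbb S_+=\{u\in\mathbb S^d:u_{d+1}\ge0\}$. We initialize $a_j=0$ and $\gamma_j=m^{-1/2}$, and draw the $v_j$ independently and uniformly from $\mathbb S_+$. The update is
$$\theta_{t+1}=\theta_t-\eta\,\nabla_\theta\tfrac12\|f_\theta-y-\tau\zeta_t\|^2\Big|_{\theta=\theta_t},$$
where the $\zeta_t\sim\mathcal N(0,I_n)$ are independent and $\tau\in(0,1/3)$. We write
$$\ell=\log(1/\tau),\qquad f_t=f_{\theta_t},\qquad\bar f_T=\frac1T\sum_{t<T}f_t .$$

**Assumption 2.1 (Inputs).** There is $\kappa>0$ with $\langle\phi_u,1\rangle\ge\kappa$ for all $u\in\mathbb S_+$.

Call a distribution on the unit ball *$\varsigma$-regular* if it has mean zero and covariance at least $\varsigma I$. Assumption 2.1 holds with $\kappa=\varsigma/3$ if the empirical distribution is $\varsigma$-regular. It holds with $\kappa=\varsigma/4$, with high probability, for samples from a $\varsigma$-regular distribution (Lemma D.1).

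**Assumption 2.2 (Hyperparameters).** For a sufficiently small constant $c_*=c_*(d,\kappa,\varepsilon)$,
$$\eta\,(1+\|y\|)\,\ell^3\le c_*,\qquad T_{\max}:=\Big\lfloor\frac{\eta\delta}{n\tau}\Big\rfloor\ge1,\qquad m\ge\tau^{-(d+6)}. \tag{1}$$

The main example is $\tau=n^{-N}$ for any fixed $N>3$, with $\eta\asymp1/\log^3n$. The horizon $T_{\max}$ is then as large a power of $n$ as we wish. Since $\tau T_{\max}\le1/n$, the perturbations remain small even when summed over the whole run.

**Function classes.** For a signed measure $\mu$ on $\mathbb S^d$, let $f_\mu=\int\phi_u\,d\mu(u)$. The *variation norm* $\|f\|_V$ is the least total variation $\|\mu\|_{\rm TV}$ such that $f=f_\mu$ on the unit ball. For $d=1$ it is equivalent to $\|f\|_\infty+\int|f''|$, so its balls are the $\mathrm{BV}^{(1)}$ classes of Qiao et al., up to constants.

For $\mu$ supported on $\mathbb S_+$, define
$$\Lambda(\mu)=2\,\lambda_{\max}\Big(\int\phi_u\otimes\phi_u\,d|\mu|(u)\Big),\qquad\mathcal F(s)=\{f_\mu:\Lambda(\mu)\le s\}.$$
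The convex function $\Lambda$ is the Gauss–Newton sharpness, in the parameters $(a,\gamma)$, of a balanced network that realizes $\mu$. Appendix C shows that
$$\{f:\|f\|_V\le s/16\}\ \subset\ \mathcal F(s)\ \subset\ \{f:\|f\|_V\le s/(2\kappa^2)\}. \tag{2}$$

## 3 Gradient Descent Stabilizes Itself

We first prove the below-edge-of-stability property that earlier work assumes.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, there is an event $\mathcal E$ of probability at least $1-\delta$ on which, for every $t\le T_{\max}$,*
$$S(\theta_t)\le\frac{2+\varepsilon}{\eta},\qquad\|f_t\|_V\le\frac{2}{\kappa^2\eta},\qquad\|f_t-y\|\le\frac\varepsilon\eta .$$

The labels are arbitrary. In particular, every interpolating network may be far sharper than $2/\eta$. The proof is in Appendices A and B.

**Corollary 3.2.** *Let the $(x_i,y_i)$ be i.i.d. with $|y_i|\le Y$ and a $\varsigma$-regular input distribution, and set $\kappa=\varsigma/4$. Assume (1) with $Y$ in place of $\|y\|$, and $n\ge C\log(2/\delta)$. With probability at least $1-3\delta$, for every $t\le T_{\max}$,*
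$$\Big|\mathbb E_{(x,y)}(f_t(x)-y)^2-2\mathcal L(f_t)\Big|\le\frac C{\eta^2}\sqrt{\frac{\log(2/\delta)}n}.$$

In the main example the generalization gap is $\widetilde O(n^{-1/2})$ over the whole domain.

## 4 Main Results

Section 4.1 identifies the function that GD learns, Section 4.2 locates its sharpness, and Section 4.3 gives the statistical consequences. The proofs are outlined in Section 5 and given in full in the appendices.

### 4.1 Implicit Bias: GD Finds the Best Stable Fit

**Theorem 4.1.** *On the event $\mathcal E$, for every $1\le T\le T_{\max}$ and every $f\in\mathcal F((2-\varepsilon)/\eta)$,*
$$\langle\bar f_T-y,\ \bar f_T-f\rangle+\frac{\varepsilon}{8T}\sum_{t<T}\|f_t-\bar f_T\|^2\le\frac{C\ell}{\eta^2T}. \tag{3}$$
*In particular, $\mathcal L(\bar f_T)\le\mathcal L(f)+C\ell/(\eta^2T)$. This loss bound also holds for $f=f_\theta$, where $\theta$ is any network of any width with $u_j\in\mathbb S_+$, $\gamma_j>0$ and $S(\theta)\le(2-2\varepsilon)/\eta$.*

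Inequality (3) is an approximate first-order optimality condition for least squares over $\mathcal F((2-\varepsilon)/\eta)$. Taking $f$ to be the regression function gives the "optimized" hypothesis of Qiao et al. for $\bar f_T$, up to an error that vanishes with $T$. The second term in (3) controls the oscillations, so the resulting risk bounds also apply to typical iterates.

### 4.2 GD Reaches the Edge of Stability

At initialization $S(\theta_0)\le C(1+\|y\|)$, which is far below $2/\eta$. The next theorem says that the sharpness must grow to the threshold whenever the stability constraint costs anything in training loss.

**Theorem 4.2.** *Suppose that some function $f^\dagger$ satisfies*
$$\Gamma:=\inf_{f\in\mathcal F(2/\eta)}\mathcal L(f)-\mathcal L(f^\dagger)>0 .$$
*On the event $\mathcal E$, if $C\ell\,(1+\eta\|f^\dagger\|_V)/(\eta^2\Gamma)\le T\le T_{\max}$, then*
$$\frac1T\sum_{t<T}\big|\eta S(\theta_t)-2\big|\le5\varepsilon .$$

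### 4.3 GD Achieves the Optimal Rate up to Logarithms

Now let $y_i=f_0(x_i)+z_i$ with independent $z_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Throughout this subsection we assume (1) with $2\|f_0\|_V+2\sigma$ in place of $\|y\|$, and $n\ge C\log^5(2/\delta)$. Put
$$T_0=\frac{n\ell}{(\eta\sigma)^2},\qquad r_n^2=\Big(\frac{\sigma^2\ell_d}{n}\Big)^{\frac{d+3}{2d+3}}\eta^{-\frac{2d}{2d+3}},$$
where $\ell_1=1$ and $\ell_d=\ell$ for $d\ge2$.

**Theorem 4.3.** *Under Assumption 2.1, with probability at least $1-2\delta$, for every $T\in[T_0,T_{\max}]$,*
$$\|\bar f_T-f_0\|^2\le\frac1T\sum_{t<T}\|f_t-f_0\|^2\le Cr_n^2 .$$

**Corollary 4.4.** *Let the inputs be i.i.d. from a $\varsigma$-regular distribution $P$, independent of the noise, and set $\kappa=\varsigma/4$. With probability at least $1-4\delta$, for every $T\in[T_0,T_{\max}]$,*
$$\frac1T\sum_{t<T}\|f_t-f_0\|_{L^2(P)}^2\le Cr_n^2+C\eta^{-2}n^{-\frac{d+3}{2d+3}}\log n .$$

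In the main example, with $\sigma$ and a bound on $\|f_0\|_V$ fixed, both bounds are $\widetilde O(n^{-(d+3)/(2d+3)})$ and $T_0=\widetilde O(n)$. The guarantee does not deteriorate when training continues up to $T_{\max}$.

In the setting of Qiao et al. we can determine the error up to constants.

**Theorem 4.5.** *Let $d=1$ and $x_i=-1+2(i-1)/(n-1)$. With probability at least $1-3\delta$, for every $T\in[T_0,T_{\max}]$,*
$$c\,\sigma^2\min\{1,(n^2\eta\sigma)^{-2/5}\}\le\frac1T\sum_{t<T}\|f_t-f_0\|^2\le C\sigma^2\min\{1,(n^2\eta\sigma)^{-2/5}\}.$$
*If in addition $n^2\eta\sigma\ge C$ and $T\ge CnT_0$, then $\frac1T\sum_{t<T}|\eta S(\theta_t)-2|\le5\varepsilon$.*

These bounds do not involve $\tau$, $m$ or $T$, so the regularization is due to the step size. For example, take $\tau=n^{-10}$ and $T=n^6$. The step size $\eta\asymp1/\log^3n$ gives error $\Theta(n^{-4/5}\log^{6/5}n)$ at the edge of stability. With everything else unchanged, $\eta=n^{-2}$ gives error $\Theta(1)$.

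## 5 Proof Overview

**Reduction.** The variables $\nu_{j,\pm}=\eta(\gamma_j\pm a_j)^2/4$ evolve multiplicatively. Up to small errors,
$$\nu_j'=\nu_j(1-\langle\rho,\psi_j\rangle)^2,\qquad\rho=\sum_j\nu_j\psi_j-\eta y,$$
where the $\psi_j$ range over the features $\pm\phi_{u_j}$. With $M=\sum_j\nu_j\psi_j\otimes\psi_j$, the edge of stability is $\lambda_{\max}(M)=1$.

**Proof overview of Theorem 3.1.** We keep a reference point that has a small residual and lies a margin $h$ below the edge. We cut time into blocks of length about $\ell/h$, and three cases arise.

- If the residual becomes large during a block, the Lyapunov function decreases.
- If the block is quiet but its average residual exceeds a fixed level, the Lyapunov function decreases as well.
- Otherwise, a slightly shrunken block average becomes the new reference point.

The last case needs quiet blocks to be nearly stable. This is the only use of the perturbation, which an unstable mode would amplify.

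**Proof overview of Theorem 4.1.** Let $W$ be the variance of $\rho_t$ over time. Telescoping $\log\nu_j$ gives $-2\langle\bar\rho,\eta f\rangle\lesssim(1-\varepsilon/2)W$ for every stable $f$. Telescoping the total mass and the loss gives $2\langle\bar\rho,\eta\bar f_T\rangle\lesssim-W$. Here $\lesssim$ hides an additive error $O(hW+\ell/T)$. The sum of the two bounds is (3).

**Proof overview of the remaining theorems.** Each follows by choosing $f$ in (3). For Theorem 4.2 we move from $\bar f_T$ toward $f^\dagger$. For Theorem 4.3 we take $f=f_0$. For the lower bound in Theorem 4.5 we add to $f_0$ a stable function that is correlated with the noise.

## 6 Conclusion

For wide weight-normalized ReLU networks, slightly perturbed GD with a constant step size enforces a sharpness constraint, approximately solves the constrained problem globally, and attains the minimax rate up to logarithms. The main questions left open are last-iterate risk bounds, exactly deterministic GD, and networks without gains, in which the directions move as fast as the magnitudes.

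## References

- R. Berthier. The multiple timescales of gradient descent on the edge of stability: A perturbative derivation of the central flow. arXiv:2609.01034, 2026.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.
- A. Damian, E. Nichani, J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.
- D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 1998.
- M. Even, S. Pesme, S. Gunasekar, N. Flammarion. (S)GD over diagonal linear networks: Implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982, 2023.
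- D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 2022.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- T. Liang, D. Qiao, Y.-X. Wang, R. Parhi. Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. *NeurIPS*, 2025.
- T. Liang, A. Cloninger, R. Parhi, Y.-X. Wang. Generalization below the edge of stability: The role of data geometry. *ICLR*, 2026.
- E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.
- R. Mulayoff, T. Michaeli, D. Soudry. The implicit bias of minima stability: A view from function space. *NeurIPS*, 2021.
- M. S. Nacson, K. Ravichandran, N. Srebro, D. Soudry. Implicit bias of the step size in linear diagonal neural networks. *ICML*, 2022.
- R. Parhi, R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Transactions on Information Theory*, 2023.
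- L. Pillaud-Vivien, J. Reygner, N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. *COLT*, 2022.
- D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang. Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. arXiv:2406.06838, 2024.
- T. Salimans, D. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.
- J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
- S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.
- Y. Yang, D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561, 2023.

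## Appendix A. Self-Stabilization for an Arbitrary Dictionary

Let $(\psi_j)$ be a finite family in $\mathbb R^n$ with $\|\psi_j\|\le2$. For a nonnegative vector $\nu$, put
$$F(\nu)=\sum_j\nu_j\psi_j,\quad\rho(\nu)=F(\nu)-\eta y,\quad M(\nu)=\sum_j\nu_j\,\psi_j\otimes\psi_j,\quad\lambda(\nu)=\lambda_{\max}(M(\nu)).$$
Assume that $|\nu|_1\le K\lambda(\nu)$ for all $\nu\ge0$, where $K\ge1$. With $\rho_t=\rho(\nu_t)$ and $\xi_t=-\eta\tau\zeta_t$, consider
$$\nu_{t+1,j}=\nu_{t,j}\big(1-\langle\rho_t+\xi_t,\psi_j\rangle-p_{t,j}\big)^2,\qquad|p_{t,j}|\le\tau^3. \tag{4}$$
The error $p_t$ may be any measurable function of $\zeta_0,\dots,\zeta_t$. We assume $\nu_0>0$, $F(\nu_0)=0$ and $\lambda(\nu_0)\le1/2$.

In this appendix, $C$ and $O(\cdot)$ depend only on $K$.

**Proposition A.1.** *Let $h>0$ be small enough in terms of $K$. Suppose that the first two conditions in (1) hold, with $c_*$ small enough in terms of $(h,K)$. With probability at least $1-\delta/2$, for all $t\le T_{\max}$,*
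$$\|\xi_t\|\le\tau,\qquad\lambda(\nu_t)\le1+Ch,\qquad\|\rho_t\|\le Ch .$$

We use the scales
$$k=\lceil3\ell/h\rceil+1,\qquad A=k^{-3},\qquad B=k^{-7/3}.$$
Condition (1) gives $\tau\le\eta\delta\le c_*\delta$. By decreasing $c_*$, we may therefore assume that $k$ exceeds any given function of $(h,K)$, and that
$$\tau\le k^{-7},\qquad\eta\|y\|\le A/2,\qquad T_{\max}+k\le1/\tau .$$
Define the region
$$\mathcal R=\{\nu>0:\ \lambda(\nu)\le5/4,\ \|\rho(\nu)\|\le1/25\}.$$
On $\mathcal R$ we have $|\nu|_1\le2K$.

### A.1 The Lyapunov Function

For $\pi\ge0$ with $\lambda(\pi)\le1$, define
$$D(\pi,\nu)=\sum_j\Big(\pi_j\log\frac{\pi_j}{\nu_j}-\pi_j+\nu_j\Big),\qquad P_\pi(\rho)=\sum_j\pi_j\langle\rho,\psi_j\rangle^3,$$
$$\Psi_\pi(\nu)=D(\pi,\nu)-\tfrac14\|\rho(\nu)\|^2+\tfrac7{12}P_\pi(\rho(\nu)).$$
The first lemma shows that subtracting the loss does not destroy coercivity.

**Lemma A.2.** *Let $\nu\in\mathcal R$, $D=D(\pi,\nu)$ and $\rho=\rho(\nu)$. Then*
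$$|\nu-\pi|_1^2\le CD,\qquad\|\rho\|^2\le3D+\tfrac92\|\rho(\pi)\|^2,\qquad M(\pi)\preceq2M(\nu)+24D\,I,$$
*and*
$$\tfrac1{10}D-2\|\rho(\pi)\|^2\le\Psi_\pi(\nu)\le D .$$

*Proof.* We use the elementary inequality $s\log s-s+1\ge3(s-1)^2/(2s+4)$ for $s\ge0$, familiar from the proof of Pinsker's inequality. It shows that the $j$th summand of $D$ satisfies
$$D_j\ge\frac{3(\pi_j-\nu_j)^2}{2\pi_j+4\nu_j}.$$
By Cauchy–Schwarz, for any weights $w_j$,
$$\Big(\sum_j|\nu_j-\pi_j||w_j|\Big)^2\le\frac D3\sum_j(2\pi_j+4\nu_j)w_j^2 .$$
Taking $w_j=1$ gives the first claim. Taking $w_j=\langle e,\psi_j\rangle$ for unit vectors $e$ gives $\|\rho-\rho(\pi)\|^2\le\frac73D$. The second claim follows from $(s+s')^2\le\frac97s^2+\frac92s'^2$.

If $\pi_j>2\nu_j$, then $D_j\ge3\pi_j/16$. Hence $\pi_j\le2\nu_j+6D_j$ for every $j$, which gives the third claim.

Finally, $|P_\pi(\rho)|\le2\|\rho\|\langle\rho,M(\pi)\rho\rangle\le2\|\rho\|^3$, so $\frac7{12}|P_\pi(\rho)|\le\frac1{20}\|\rho\|^2$. Therefore $D-\frac3{10}\|\rho\|^2\le\Psi_\pi(\nu)\le D$. Substituting the second claim finishes the proof. ∎

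Consider one step $\nu\mapsto\nu'$ of (4) with $\nu\in\mathcal R$ and $\|\xi\|\le\tau$. Write
$$\rho'=\rho(\nu'),\qquad\tilde\rho=\tfrac12(\rho+\rho'),\qquad g_j=\langle\rho,\psi_j\rangle,\qquad Q=\sum_j\nu_jg_j^2 .$$
Since $\nu_j'=\nu_j(1-2g_j+g_j^2+O(\tau))$, we have
$$|\nu'|_1-|\nu|_1=-2\langle\rho,F(\nu)\rangle+Q+O(\tau), \tag{5}$$
$$\rho'=\rho-2M(\nu)\rho+\sum_j\nu_jg_j^2\psi_j+O(\tau), \tag{6}$$
$$\langle\rho,\rho-\rho'\rangle=2Q-\sum_j\nu_jg_j^3+O(\tau). \tag{7}$$
The operator norm of $I-2M(\nu)$ is at most $3/2$, so (6) also gives
$$\|\rho'\|\le2\|\rho\|+C\tau. \tag{8}$$

**Lemma A.3.** *For such a step,*
$$\begin{aligned}\Psi_\pi(\nu')-\Psi_\pi(\nu)\le{}&2\langle\rho,\rho(\pi)\rangle-\langle\rho,(I-M(\pi))\rho\rangle-\|\tilde\rho\|^2\\&+C\big(\|\tilde\rho\|\|\rho\|^2+|\nu-\pi|_1\|\rho\|^3+\|\rho\|^4+\tau\big).\end{aligned}$$

*Proof.* We have $-\log(\nu_j'/\nu_j)=2g_j+g_j^2+\frac23g_j^3+O(\|\rho\|^4+\tau)$. Together with (5), this gives
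$$D(\pi,\nu')-D(\pi,\nu)=-2\langle\rho,\rho-\rho(\pi)\rangle+Q+\langle\rho,M(\pi)\rho\rangle+\tfrac23P_\pi(\rho)+O(\|\rho\|^4+\tau).$$
Expanding $\|\tilde\rho\|^2$ shows that (7) is equivalent to
$$Q=\|\rho\|^2-\|\tilde\rho\|^2+\tfrac14\big(\|\rho'\|^2-\|\rho\|^2\big)+\tfrac12\sum_j\nu_jg_j^3+O(\tau).$$
Also $\sum_j\nu_jg_j^3=P_\pi(\rho)+O(|\nu-\pi|_1\|\rho\|^3)$.

Substitute these expressions into the increment of $\Psi_\pi$. The terms $\frac14(\|\rho'\|^2-\|\rho\|^2)$ cancel, and the remaining quadratic terms are those in the statement. The cubic terms sum to
$$\tfrac76P_\pi(\rho)+\tfrac7{12}\big(P_\pi(\rho')-P_\pi(\rho)\big)=\tfrac7{12}\big(P_\pi(\rho')-P_\pi(-\rho)\big).$$
This is at most $C\|\tilde\rho\|(\|\rho\|+\|\rho'\|)^2$, and (8) finishes the proof. ∎

### A.2 Quiet Blocks Are Stable

A *block* is a time interval $[s,s+k]$ where $s$ is a multiple of $k$. It is *quiet* if $\|\rho_t\|\le B$ for all $t\in[s,s+k]$. If moreover $\|\xi_t\|\le\tau$ for $s\le t<s+k$, then (4) gives
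$$\nu_{t,j}=(1+O(kB))\,\nu_{s,j}\qquad(s\le t\le s+k). \tag{9}$$

**Lemma A.4.** *Fix a block. Consider the event that it is quiet, $\nu_s\in\mathcal R$, $\lambda(\nu_s)>1+h$, and $\|\xi_t\|\le\tau$ for $s\le t<s+k$. This event has probability at most $Ck\tau^2\sqrt n/\eta$.*

*Proof.* Condition on $\zeta_0,\dots,\zeta_{s-1}$, and suppose that $\nu_s\in\mathcal R$ and $\lambda(\nu_s)>1+h$. Let $e$ be a unit top eigenvector of $M(\nu_s)$. Condition also on $\xi_{s+1},\dots,\xi_{s+k-1}$ and on the component of $\xi_s$ orthogonal to $e$. The remaining variable $\alpha=\langle\xi_s,e\rangle$ is Gaussian with standard deviation $\eta\tau/\sqrt n$. It suffices to show that any two values $\alpha,\alpha'$ for which the event occurs satisfy $|\alpha-\alpha'|\le Ck\tau^3$.

Put $\omega=\sqrt\nu$ coordinatewise, $U(\omega)=\frac14\|\rho(\omega^2)\|^2$, and $G_\omega w=\sum_j\omega_jw_j\psi_j$. On the event, the factors in (4) are positive, so
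$$\omega_{t+1}=\omega_t-\nabla U(\omega_t)-G_{\omega_t}^*\xi_t-\omega_t\odot p_t,$$
where $\odot$ is the coordinatewise product. Direct differentiation gives
$$\nabla^2U(\omega)=2G_\omega^*G_\omega+\operatorname{diag}\big(\langle\rho(\omega^2),\psi_j\rangle\big).$$
The map $\omega\mapsto G_\omega$ is linear, $\|G_\omega\|_{\rm op}\le2|\omega|_2$, and $G_\omega G_\omega^*=M(\omega^2)$.

Let $H=2G_{\omega_s}^*G_{\omega_s}$. By (9), both trajectories stay in a ball of radius $CkB$ around $\omega_s$. On this ball $\|\nabla^2U-H\|_{\rm op}\le CkB$. Let $\Delta_i$ be the difference of the two trajectories at time $s+i$, and put $\Delta^\circ=(\alpha'-\alpha)G_{\omega_s}^*e$. Then $|\Delta_1-\Delta^\circ|_2\le C\tau^3$, and for $1\le i<k$,
$$|\Delta_{i+1}-(I-H)\Delta_i|_2\le C\big(kB\,|\Delta_i|_2+\tau^3\big).$$

Set $\beta=2\lambda(\nu_s)-1\ge1+2h$. We have $(I-H)\Delta^\circ=-\beta\Delta^\circ$, $\|I-H\|_{\rm op}=\beta$, and $|\Delta^\circ|_2\ge|\alpha-\alpha'|$.

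Suppose that $|\Delta^\circ|_2>C'k\tau^3$ for a large constant $C'$. We claim that for $1\le i\le k$,
$$|\Delta_i-(-\beta)^{i-1}\Delta^\circ|_2\le\tfrac12\beta^{i-1}|\Delta^\circ|_2 .$$
Indeed, if this holds for all smaller indices, unrolling the recursion bounds the left side by $C\beta^{i-1}(k^2B|\Delta^\circ|_2+k\tau^3)$. Since $k^2B=k^{-1/3}$, the claim follows by induction.

At $i=k$ we obtain $\frac12\beta^{k-1}|\Delta^\circ|_2\le|\Delta_k|_2\le CkB\le\frac12$. Hence $|\Delta^\circ|_2\le e^{-h(k-1)}\le\tau^3$, a contradiction. ∎

### A.3 Proof of Proposition A.1

Gaussian concentration gives $\mathbb P(\|\zeta_t\|>1+2\sqrt\ell)\le\tau^2$, and (1) gives $3\eta\sqrt\ell\le1$. So, except with probability $\tau\le\delta/4$, we have $\|\xi_t\|\le\tau$ for all $t<T_{\max}+k$.

At most $2T_{\max}$ blocks have $s\le T_{\max}$. By Lemma A.4, their exceptional events have total probability at most $Ck\tau\delta\le\delta/4$. We exclude all these events. The rest of the proof is deterministic.

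Call $\pi\ge0$ *admissible* if $\lambda(\pi)\le1-h$ and $\|\rho(\pi)\|\le(1-h)A$. We prove the following by induction over the blocks:
$$\nu_s\in\mathcal R,\quad\text{and}\quad\Psi_\pi(\nu_s)\le32Kh^2\ \text{ for some admissible }\pi. \tag{10}$$
For $s=0$, take $\pi=\nu_0$. Now assume (10) at time $s$.

**Control inside the block.** Suppose that $\nu_t\in\mathcal R$ and $\Psi_\pi(\nu_t)\le33Kh^2$. Lemma A.2 and $\lambda(\nu_t)\le\lambda(\pi)+4|\nu_t-\pi|_1$ give
$$D(\pi,\nu_t)\le Ch^2,\qquad|\nu_t-\pi|_1+\|\rho_t\|\le Ch,\qquad\lambda(\nu_t)\le1+Ch. \tag{11}$$
For small $h$, (4) and (8) then imply $\nu_{t+1}\in\mathcal R$.

In Lemma A.3, use $I-M(\pi)\succeq hI$ and $C\|\tilde\rho\|\|\rho\|^2-\|\tilde\rho\|^2\le C^2\|\rho\|^4$. This yields
$$\Psi_\pi(\nu_{t+1})-\Psi_\pi(\nu_t)\le2A\|\rho_t\|-(h-Ch^2)\|\rho_t\|^2+C\tau\le-\frac h4\|\rho_t\|^2+\frac{5A^2}h. \tag{12}$$
Since $5kA^2/h\le h^2$, the supposition persists through time $s+k$. Thus (11) holds on the whole block, and (12) holds for each of its steps. Since (11) contains the conclusion of the proposition, it remains to restore (10) at time $s+k$.

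**Case 1: the block is not quiet.** By (8), some $t\in[s,s+k-1]$ has $\|\rho_t\|\ge B/3$. Summing (12) gives
$$\Psi_\pi(\nu_{s+k})-\Psi_\pi(\nu_s)\le-\frac{hB^2}{36}+\frac{5kA^2}h .$$
This is negative for large $k$, because $kA^2=k^{-1/3}B^2$. So (10) holds with the same $\pi$.

For a quiet block, let $\hat\nu$ and $\hat\rho=\rho(\hat\nu)$ be the averages of $\nu_t$ and $\rho_t$ over $s\le t<s+k$.

**Case 2: the block is quiet and $\|\hat\rho\|>A$.** Summing (6) and using (9), we get
$$\rho_{s+k}-\rho_s=-2kM(\nu_s)\hat\rho+O(k^2B^2+k\tau).$$
Therefore $\|M(\nu_s)\hat\rho\|\le CB/k=Ck^{-1/3}A$. The third bound of Lemma A.2 and (11) give
$$\langle\hat\rho,M(\pi)\hat\rho\rangle\le C(k^{-1/3}+h^2)\|\hat\rho\|^2 .$$
The average of $\tilde\rho_t$ over the block is $\hat\rho+(\rho_{s+k}-\rho_s)/(2k)$. Its norm is at least $(1-k^{-1/3})\|\hat\rho\|$.

Now average Lemma A.3 over the block, and apply Jensen's inequality to its two nonnegative quadratic forms. The error terms are $O(B^3+\tau)=O(A^2/k)$, so
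$$\frac{\Psi_\pi(\nu_{s+k})-\Psi_\pi(\nu_s)}k\le\Big(2(1-h)-2+C(k^{-1/3}+h^2)\Big)\|\hat\rho\|^2<0 .$$
Again (10) holds with the same $\pi$.

**Case 3: the block is quiet and $\|\hat\rho\|\le A$.** We excluded the event of Lemma A.4, so $\lambda(\nu_s)\le1+h$. Put $\pi'=(1-3h)\hat\nu$. By (9),
$$\lambda(\pi')\le(1-3h)(1+CkB)(1+h)\le1-h .$$
Also
$$\|\rho(\pi')\|=\|(1-3h)\hat\rho-3h\eta y\|\le(1-3h)A+\tfrac32hA\le(1-h)A .$$
So $\pi'$ is admissible. By (9), every ratio $\pi'_j/\nu_{s+k,j}$ lies in $[1-4h,1]$. Since $w\log w-w+1\le(w-1)^2$ for $w>0$,
$$\Psi_{\pi'}(\nu_{s+k})\le D(\pi',\nu_{s+k})\le16h^2|\nu_{s+k}|_1\le32Kh^2 .$$
This restores (10) and completes the proof. ∎

## Appendix B. Proof for the Stability of the Network (Theorem 3.1)

In Appendices B and C, $C$ and $O(\cdot)$ depend only on $(d,\kappa)$, and in particular not on $h$. We choose $h$ small in terms of $(d,\kappa,\varepsilon)$, and then $c_*$. Set
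$$\nu_{j,\pm}=\tfrac\eta4(\gamma_j\pm a_j)^2,\qquad\psi_{j,\pm}=\pm\phi_{u_j(0)},\qquad K=\kappa^{-2}.$$
Then
$$\nu_{j,+}-\nu_{j,-}=\eta a_j\gamma_j,\qquad\nu_{j,+}+\nu_{j,-}=\tfrac\eta2(a_j^2+\gamma_j^2).$$
We have $\|\psi_{j,\pm}\|\le\sqrt2$ and $\lambda(\nu)\ge\langle1,M(\nu)1\rangle\ge\kappa^2|\nu|_1$. Also $F(\nu_0)=0$ and $\lambda(\nu_0)\le\eta\le1/2$. So the standing assumptions of Appendix A hold. We will use that $u\mapsto\phi_u$ is $\sqrt2$-Lipschitz in the supremum norm.

**Lemma B.1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ with the following properties. Every $u\in\mathbb S_+$ is within $\tau$ of some $u_j(0)$. Up to time $T_{\max}$, the sequence $\nu_t$ satisfies (4) and the conclusion of Proposition A.1, and*
$$\gamma_j>|a_j|,\qquad|u_j(t)-u_j(0)|_2\le\tau^4,\qquad\nu_{t,j,\pm}\le\frac C{m\tau^d},\qquad\|\eta f_t-F(\nu_t)\|\le C\tau^4. \tag{13}$$

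*Proof.* Take a $\tau/2$-net of $\mathbb S_+$ with at most $C\tau^{-d}$ points. A ball of radius $\tau/2$ around a net point has probability at least $c\tau^d$. By the Chernoff bound and $m\tau^d\ge\tau^{-6}$, the following holds except with probability $\tau\le\delta/2$: every point of $\mathbb S_+$ has at least $cm\tau^d$ initial directions within distance $\tau$. Fix such an initialization.

Let $t_*$ be the first time at which $|\nu_t|_1\le2K$, or one of the first two conditions in (13), fails. For $t<t_*$, put $r_t=f_t-y-\tau\zeta_t$. The GD update gives
$$(\gamma_j\pm a_j)_{t+1}=(\gamma_j\pm a_j)_t\,\big(1\mp\eta\langle r_t,\phi_{u_j(t)}\rangle\big).$$
For such $t$ the last bound in (13) holds. Hence (4) holds with $|p_{t,j}|\le C\tau^4\le\tau^3$.

Continue the recursion (4) from time $t_*$ with $p_t=0$, and apply Proposition A.1 to the resulting process. It agrees with the network up to and including time $t_*$. Suppose that the event of the proposition occurs and that $t_*\le T_{\max}$.

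Then $|\nu_{t_*}|_1\le K(1+Ch)\le2K$. All factors in (4) lie in $[1/2,3/2]$, so $\gamma_j\pm a_j>0$ at time $t_*$.

If $|u_j(0)-u_l(0)|_2\le\tau$, the factors of neurons $j$ and $l$ differ by at most $C\tau$ in each step. These neurons start with equal masses and $\tau T_{\max}\le1$, so $\nu_{t,j,\pm}\le C\nu_{t,l,\pm}$ for $t\le t_*$. Summing over the at least $cm\tau^d$ choices of $l$ gives the third bound in (13).

For $t<t_*$, the increment of $v_j$ is
$$-\frac{\eta a_j\gamma_j}{|v_j|_2}\,(I-u_ju_j^\top)\,\frac1n\sum_ir_{t,i}\,\phi'(u_j\cdot\tilde x_i)\,\tilde x_i .$$
It is orthogonal to $v_j$, so $|v_j|_2\ge1$ throughout. Since $\|r_t\|\le1/\eta$, each step moves $u_j$ by at most $C/(\eta m\tau^d)$. The total movement up to time $t_*$ is at most $CT_{\max}\tau^6/\eta\le C\tau^5\le\tau^4$.

So no condition fails at $t_*$, a contradiction. Hence $t_*>T_{\max}$, and the estimates above hold up to time $T_{\max}$. ∎

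*Proof of Theorem 3.1.* On $\mathcal E$ we have $\|f_t\|_V\le\sum_j|a_j\gamma_j|\le|\nu_t|_1/\eta\le2K/\eta$, and $\eta\|f_t-y\|\le Ch$.

Let $J$ be the Jacobian of $\theta\mapsto f_\theta\in\mathbb R^n$. The Hessian of the loss is
$$J^*J+\frac1n\sum_i(f_t(x_i)-y_i)\nabla_\theta^2f_t(x_i).$$
The operator $JJ^*$ equals $\sum_j(a_j^2+\gamma_j^2)\,\phi_{u_j}\otimes\phi_{u_j}$, plus a positive semidefinite contribution of the $v_j$ with trace at most $2\sum_ja_j^2\gamma_j^2$. By (13) and $\eta\ge\tau$,
$$\|\eta JJ^*-2M(\nu_t)\|_{\rm op}\le C\tau^4 .$$
The second term of the Hessian is block diagonal, with one block per neuron. By (13), $|a_j|,\gamma_j\le1\le|v_j|_2$, so each block has norm at most $C\|f_t-y\|$. Therefore
$$|\eta S(\theta_t)-2\lambda(\nu_t)|\le Ch. \tag{14}$$
Since $\lambda(\nu_t)\le1+Ch$, the theorem follows for small $h$. ∎

## Appendix C. Proofs for the Implicit Bias (Theorems 4.1 and 4.2)

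*Proof of (2).* Testing against the constant function, and using $\|\phi_u\|^2\le2$, gives
$$2\kappa^2\|\mu\|_{\rm TV}\le\Lambda(\mu)\le4\|\mu\|_{\rm TV}.$$
For $u=(w,b)\in\mathbb S^d$ with $b<0$,
$$\phi(w\cdot x+b)=\phi(-w\cdot x-b)+\phi(w\cdot x)-\phi(-w\cdot x)+b\,\phi(1).$$
The right side uses directions in $\mathbb S_+$ with total mass at most $4$. So every $f$ has a representing measure on $\mathbb S_+$ of mass at most $4\|f\|_V$, and (2) follows. ∎

*Proof of Theorem 4.1.* Work on $\mathcal E$. A bar denotes the average over $0\le t<T$. Let
$$\Sigma=\overline{(\rho_t-\bar\rho)\otimes(\rho_t-\bar\rho)},\qquad W=\operatorname{tr}\Sigma=\overline{\|\rho_t-\bar\rho\|^2}.$$
Recall that $\tau\le1/T$ and $|g_{t,j}|\le Ch$, where $g_{t,j}=\langle\rho_t,\psi_j\rangle$.

**Step 1: the logarithm of each mass.** Since $\nu_{0,j}=\eta/(4m)$, (13) gives $\log(\nu_{T,j}/\nu_{0,j})\le C\ell$. On the other hand,
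$$\log(\nu_{t+1,j}/\nu_{t,j})\ge-2g_{t,j}-(1+Ch)g_{t,j}^2-C\tau .$$
Averaging over $t$ yields
$$-2\bar g_j\le(1+Ch)\big(\bar g_j^2+\langle\psi_j,\Sigma\psi_j\rangle\big)+C\ell/T .$$
If $\bar g_j<0$, we absorb $\bar g_j^2\le Ch|\bar g_j|$ into the left side. This gives, for $\psi=\psi_j$,
$$-2\langle\bar\rho,\psi\rangle\le(1+Ch)\langle\psi,\Sigma\psi\rangle+C\ell/T .$$
If $\bar g_j\ge0$, this inequality is trivial. The initial directions form a $\tau$-net, so the inequality extends to $\psi=\pm\phi_u$ for every $u\in\mathbb S_+$.

Let $f=f_\mu$ with $\Lambda(\mu)\le(2-\varepsilon)/\eta$. Integrate the last inequality against $\eta|\mu|$, choosing the sign of $\psi$ to be that of $\mu$. This measure has mass at most $K$, and $\eta\int\phi_u\otimes\phi_u\,d|\mu|\preceq(1-\varepsilon/2)I$. Hence
$$-2\langle\bar\rho,\eta f\rangle\le(1+Ch)(1-\varepsilon/2)\,W+C\ell/T. \tag{15}$$

**Step 2: the total mass.** The average of $\langle\rho_t,F(\nu_t)\rangle$ is $\langle\bar\rho,F(\bar\nu)\rangle+W$. Averaging (5) therefore gives
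$$2\langle\bar\rho,F(\bar\nu)\rangle+2W\le\bar Q+C/T. \tag{16}$$

**Step 3: the loss.** By (7),
$$(2-Ch)Q_t-C\tau\le\langle\rho_t,\rho_t-\rho_{t+1}\rangle=\tfrac12\|\rho_t-\rho_{t+1}\|^2+\tfrac12\big(\|\rho_t\|^2-\|\rho_{t+1}\|^2\big).$$
The last term telescopes, and $\frac12\|\rho_t-\rho_{t+1}\|^2\le\|\rho_t-\bar\rho\|^2+\|\rho_{t+1}-\bar\rho\|^2$. Therefore
$$\bar Q\le(1+Ch)W+C/T. \tag{17}$$

**Step 4: conclusion.** Add (15), (16) and (17), and take $h$ small compared with $\varepsilon$. We obtain
$$\langle\bar\rho,F(\bar\nu)-\eta f\rangle+\frac\varepsilon8W\le\frac{C\ell}T. \tag{18}$$
By (13), replacing each $F(\nu_t)$ by $\eta f_t$ changes the left side by $O(\tau^4)$. Dividing by $\eta^2$ gives (3). The loss bound follows from the convexity of $\mathcal L$.

Finally, let $\theta$ be a network as in the statement. Since the zero function lies in every $\mathcal F(s)$, we may assume $\|f_\theta-y\|\le\|y\|$. Put $\mu=\sum_ja_j\gamma_j\delta_{u_j}$, and restrict the Hessian to the coordinates $(a,\gamma)$. Because $a_j^2+\gamma_j^2\ge2|a_j\gamma_j|$, its Gauss–Newton part has top eigenvalue at least $\Lambda(\mu)$. Its residual part has norm at most $\sqrt2\|y\|$. Thus
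$$\Lambda(\mu)\le S(\theta)+\sqrt2\|y\|\le(2-\varepsilon)/\eta$$
when $c_*\le\varepsilon/2$, and the loss bound applies to $f_\theta$. ∎

*Proof of Theorem 4.2.* We first show that $\lambda(\bar\nu)>1-\varepsilon$. Suppose not, and put $f^\circ=F(\bar\nu)/\eta$. Then $f^\circ\in\mathcal F((2-2\varepsilon)/\eta)$.

Let $s=\varepsilon/(1+16\eta\|f^\dagger\|_V)$. By (2) and the convexity of $\Lambda$, the function $(1-s)f^\circ+sf^\dagger$ lies in $\mathcal F((2-\varepsilon)/\eta)$. Using it in (18) gives
$$\frac{C\ell}{\eta^2T}\ge s\langle f^\circ-y,f^\circ-f^\dagger\rangle\ge s\big(\mathcal L(f^\circ)-\mathcal L(f^\dagger)\big)\ge s\Gamma .$$
This contradicts the lower bound on $T$, if the constant in that bound is large enough.

By convexity, the average of $\lambda(\nu_t)$ therefore exceeds $1-\varepsilon$. Put $X_t=\eta S(\theta_t)-2$. By (14), $\bar X\ge-3\varepsilon$, and by Theorem 3.1, $X_t\le\varepsilon$. Averaging the identity $|X_t|=2\max\{X_t,0\}-X_t$ gives the bound $5\varepsilon$. ∎

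## Appendix D. Proofs for the Statistical Bounds

We use Dudley's entropy integral, Gaussian concentration and Rademacher bounds in their standard forms (Wainwright, 2019, Chapters 2, 4 and 5).

### D.1 Preliminaries

**Lemma D.1.** *If $P$ is $\varsigma$-regular, then $\mathbb E_P\phi_u\ge\varsigma/3$ for all $u\in\mathbb S_+$. For $n\ge C(d,\varsigma)\log(2/\delta)$ samples from $P$, Assumption 2.1 holds with $\kappa=\varsigma/4$, with probability at least $1-\delta$.*

*Proof.* Let $u=(w,b)$ with $b\ge0$. Jensen's inequality gives $\mathbb E\phi_u\ge b$. Since $(w\cdot x)^2\le|w|_2|w\cdot x|$, we also have $\mathbb E\phi_u\ge\frac12\mathbb E|w\cdot x|\ge\varsigma|w|_2/2$. One of $b$ and $|w|_2$ is at least $1/\sqrt2$, and $\varsigma\le1$, which proves the first claim. The second follows from Hoeffding's inequality on a $c\varsigma$-net of $\mathbb S_+$. ∎

Put $p=2d/(d+3)<2$. Let $N(s)$ be the $s$-covering number of $\{\|f\|_V\le1\}$ in the supremum norm on the unit ball.

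**Lemma D.2.** *We have $\log N(s)\le Cs^{-p}\log(e+1/s)$. For $d=1$ the logarithm can be omitted.*

*Proof.* For $d=1$ this is the classical bound $Cs^{-1/2}$ for functions with $\|f\|_\infty\le1$ and $\int|f''|\le1$ (see Qiao et al., 2024, Appendix C).

For general $d$ we use Theorem 1 of Siegel (2023). It states that for every probability measure $\mu$ on $\mathbb S^d$ there is a probability measure $\mu'$ on at most $q$ points with
$$\sup_{x\in\mathbb S^d}\Big|\int|u\cdot x|\,d(\mu-\mu')(u)\Big|\le C_d\,q^{-(d+3)/(2d)}.$$
Write $\phi(w)=(w+|w|)/2$. Apply the theorem, with $q\asymp s^{-p}$, to the positive and negative parts of a representing measure. Then round the directions, the coefficients and the affine part to accuracy $cs/q$. This gives a cover of logarithmic size at most $Cq\log(e+q/s)$. ∎

Let $R=(2\kappa^{-2}+1)/\eta$ and
$$Z(r)=\sup\{\langle z,f\rangle:\ \|f\|_V\le R,\ \|f\|\le r\}.$$
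In Section 4.3 we may assume $T_0\le T_{\max}\le1/\tau$. Then $\log(e+R/r)\le C\ell$ for $r\ge\sigma/\sqrt n$. For such $r$, and for all $r>0$ when $d=1$, Dudley's integral and Lemma D.2 give
$$\mathbb EZ(r)\le C\sigma\sqrt{\ell_d/n}\ R^{p/2}r^{1-p/2}. \tag{19}$$
Gaussian concentration gives, for $w>0$,
$$\mathbb P\big(Z(r)>\mathbb EZ(r)+\sigma r\sqrt{w/n}\big)\le e^{-w/2}. \tag{20}$$

### D.2 Proof of Theorem 4.3

By definition, $r_n^{1+p/2}=\sigma\sqrt{\ell_d/n}\,\eta^{-p/2}$. Since $\eta\sigma\le1$, we also have
$$r_n^2\ge\sigma^2n^{-4/5}\ge\sigma^2\log(2/\delta)/n .$$
Take $r=Cr_n$ with $C$ large. By (19), (20) and the concentration of $\|z\|$, with probability at least $1-\delta$,
$$Z(r)\le r^2\qquad\text{and}\qquad\sigma/2\le\|z\|\le2\sigma .$$
Rescaling any $f$ with $\|f\|>r$ to norm $r$, we deduce that
$$\langle z,f\rangle\le r^2+r\|f\|\qquad\text{whenever }\|f\|_V\le R. \tag{21}$$

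Condition on such a $z$. Then $\|y\|\le2\|f_0\|_V+2\sigma$, so Assumption 2.2 holds and $\mathcal E$ has probability at least $1-\delta$. With $c_*\le1/16$ we have $\|f_0\|_V\le1/(32\eta)$, so $f_0\in\mathcal F(1/\eta)$ by (2).

Put $\Delta=\bar f_T-f_0$ and $V_T=\frac1T\sum_{t<T}\|f_t-\bar f_T\|^2$. Theorem 3.1 gives $\|\Delta\|_V\le R$. For $T\ge T_0$, inequality (3) with $f=f_0$ gives
$$\|\Delta\|^2+\frac\varepsilon8V_T\le\langle z,\Delta\rangle+\frac{C\sigma^2}n. \tag{22}$$
By (21), $\|\Delta\|^2+V_T\le Cr_n^2$. The left side equals $\frac1T\sum_{t<T}\|f_t-f_0\|^2$. ∎

### D.3 Proofs of Corollaries 3.2 and 4.4

In both cases, Lemma D.1 gives Assumption 2.1 with probability at least $1-\delta$.

For Corollary 3.2, the contraction inequality bounds the Rademacher complexity of $\{\|f\|_V\le R\}$ by $CR/\sqrt n$. Since $Y\le1/\eta\le R$, the squared loss on this class is $CR$-Lipschitz and bounded by $CR^2$. With probability at least $1-\delta$, its uniform deviation is therefore at most $CR^2\sqrt{\log(2/\delta)/n}$. Theorem 3.1 places every iterate in the class.

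For Corollary 4.4, cover the same class in the supremum norm at radius $Rn^{-1/(2+p)}$. By Lemma D.2, the cover has logarithmic size at most $Cn^{p/(2+p)}\log n$. Apply the multiplicative Chernoff bound to $g^2\le CR^2$ for each center $g$, and take a union bound. Since $\log(1/\delta)\le n^{1/5}\le n^{p/(2+p)}$, with probability at least $1-\delta$ every $f$ in the class satisfies
$$\|f\|_{L^2(P)}^2\le C\|f\|^2+CR^2n^{-2/(2+p)}\log n .$$
Apply this to each $f_t-f_0$ and use Theorem 4.3, noting that $2/(2+p)=(d+3)/(2d+3)$. ∎

### D.4 Proof of Theorem 4.5

The design is $\frac13$-regular, so we may take $\kappa=1/9$. We work on the events of Section D.2.

**Upper bound.** For $d=1$ we have $r_n^2=\sigma^2(n^2\eta\sigma)^{-2/5}$, so Theorem 4.3 gives one of the two bounds. The bound $C\sigma^2$ follows from (22) and $\|z\|\le2\sigma$.

**Lower bound.** For a small absolute constant $c_1$, let
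$$q=\min\Big\{\Big\lfloor c_1\Big(\frac n{\eta^2\sigma^2}\Big)^{1/5}\Big\rfloor,\ \Big\lfloor\frac n8\Big\rfloor\Big\},\qquad b=\sigma\sqrt{q/n}.$$
The assumption on $n$ makes $q$ at least a large multiple of $\log(2/\delta)$. Also $b^2\asymp\sigma^2\min\{1,(n^2\eta\sigma)^{-2/5}\}$. It therefore suffices to show that $\|\Delta\|\ge sb$ for a constant $s\in(0,1)$.

Split $[-1,1]$ into $q$ equal intervals, and let $H_l$ be the hat function of height $1$ on the $l$th interval. The middle half of each interval contains at least $n/(4q)$ inputs, so $\|H_l\|^2\ge1/(16q)$. Define
$$w=b\sum_{l=1}^q\operatorname{sign}\big(\langle z,H_l\rangle\big)H_l .$$
Then $\|w\|\le b$, and $\|w\|_V\le Cq^2b\le1/(32\eta)$ for small $c_1$. Hence $f_0+w\in\mathcal F(1/\eta)$. Inequality (3) with $f=f_0+w$ gives $\langle\Delta-z,\Delta-w\rangle\le C\sigma^2/n$, and so
$$\langle z,w\rangle\le\langle z,\Delta\rangle+b\|\Delta\|+Cb^2/q. \tag{23}$$

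The variables $\langle z,H_l\rangle$ are independent centered Gaussians with standard deviation at least $\sigma/(4\sqrt{qn})$. Each exceeds half of this value in absolute value with probability more than $0.6$. By Hoeffding's inequality, at least $q/2$ of them do so, except with probability $e^{-cq}$. In that case $\langle z,w\rangle\ge b^2/16$.

Next we bound $Z(sb)$. If the first term attains the minimum defining $q$, then $R\le Cq^2b$, and (19) gives $\mathbb EZ(sb)\le Cs^{3/4}b^2$. Otherwise $\sigma\le4b$, and $\mathbb EZ(sb)\le\sigma sb\le4sb^2$. In both cases (20) gives $Z(sb)\le Cs^{3/4}b^2$, except with probability $e^{-q/2}$.

The two exceptional probabilities sum to at most $\delta$, and neither event depends on $T$. Outside them, if $\|\Delta\|\le sb$, then (23) gives
$$\frac1{16}\le Cs^{3/4}+s+\frac Cq .$$
This is false for a small constant $s$ and large $q$. The lower bound follows.

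**Edge of stability.** Let $f^\dagger$ be the piecewise linear interpolant of the data. Then $\mathcal L(f^\dagger)=0$ and $\|f^\dagger\|_V\le Cn^2\|y\|\le Cn^2/\eta$.

Every $f\in\mathcal F(2/\eta)$ satisfies $\|f-f_0\|_V\le R$. By (21),
$$\|f-y\|^2\ge\|z\|^2-2r^2-2r\|f-f_0\|+\|f-f_0\|^2\ge\sigma^2/4-3r^2 .$$
If $n^2\eta\sigma\ge C$, then $3r^2\le\sigma^2/8$, so $\Gamma\ge\sigma^2/16$. Theorem 4.2 therefore applies as soon as $T\ge Cn^2\ell/(\eta\sigma)^2=CnT_0$. ∎
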